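# An Elementary Proof of Optimal Compression for Identically Prepared Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chiribella, and Hayashi determined, to leading order, the smallest total memory that stores $n$ copies of a qubit state with vanishing error. It is $\log n$ qubits for a known nondegenerate spectrum, and $\log n$ qubits plus $\frac12\log n$ bits for an unknown spectrum. We give a short proof of both the protocols and their optimality. All estimates are explicit for every $n$, and for unknown spectrum the error bound is uniform over all states.

---

***Introduction.*** The state of a qubit is specified by three real parameters, two for the eigenbasis and one for the spectrum. With $n$ copies, each parameter can typically be resolved to a precision of about $1/\sqrt n$. This suggests that a memory from which the copies can be rebuilt should need $\frac12\log n$ bits or qubits per unknown parameter. Recording an estimate is not enough, however, because the output must be close to the entire $n$-qubit state.

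For pure states the problem was solved in Ref. [1] and demonstrated in the laboratory in Ref. [2]. After a first protocol for mixed states [3], Yang, Chiribella, and Hayashi [4] found the optimal memory size, using the universal cloner to change the total angular momentum. Their error analysis expands the matrix elements of the cloner and uses tail bounds and a Gaussian approximation. Their lower bounds combine entropy continuity, sufficient statistics, and the asymptotics of the Holevo information.

Later work has aimed at greater generality. Ref. [5] treats full-rank nondegenerate qudit states through quantum local asymptotic normality. Ref. [6] treats qudits of known spectrum and finds the additive constant in the memory size, using generalized cloners and a quantitative Koashi–Imoto theorem. The action of cloners on the relevant mixed states is also studied in Refs. [7, 8].

Here we prove the theorem of Ref. [4] by elementary means, starting from the Schur–Weyl decomposition. The design of the protocols is that of Ref. [4], and the simplification lies in the analysis:

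- The accuracy of the cloner follows from the inequality $\rho/\|\rho\|_\infty\le I$, with no matrix elements.
- The angular momentum is controlled by one second moment and one ratio of probabilities, with no typical sets or limit theorems.
- Both lower bounds follow from one volume estimate, with no entropies.

As in Ref. [4], a protocol is a pair of channels: an encoder $\mathcal E$ from $n$ qubits to a memory, and a decoder $\mathcal D$ back to $n$ qubits. Its error on the qubit state $\rho$ is

$$\epsilon(\rho)=\tfrac12\left\|\mathcal D\circ\mathcal E(\rho^{\otimes n})-\rho^{\otimes n}\right\|_1 .$$

We write $d$ for the total dimension of the memory, including any classical register. The eigenvalues of $\rho$ are $p\ge\frac12$ and $1-p$, and its Bloch vector $\mathbf r$ has length $r=2p-1$.

**Theorem 1.** *Let $n\ge1$ and $0\le\epsilon<1$.*

*(i) Known spectrum. Fix $r>0$. There is a protocol with a quantum memory of dimension at most $rn+1$ whose error is at most $6/(r\sqrt n)$ on every state with $|\mathbf r|=r$. Every protocol with error at most $\epsilon$ on these states has*

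$$d\ge (1-\epsilon)^2\,r^2\,n/36 .$$

*(ii) Unknown spectrum. For every $L\ge1$ there is a protocol with a quantum memory of dimension $n+1$ and a classical memory with at most $3L\sqrt n$ values, whose error is at most $35/L$ on every state and zero on pure states. Every protocol with error at most $\epsilon$ on all states has*

$$d\ge(1-\epsilon)^{5/2}\,n^{3/2}/153 ,$$

*even if its memory is fully quantum.*

*Both lower bounds also hold if $\epsilon$ only bounds the average error, with $\mathbf r$ uniform on the sphere of radius $r$ in (i) and on the Bloch ball in (ii).*

Part (i) gives the optimal size $\log n+O(1)$. The excluded case $r=0$ is a single known state and needs no memory. In part (ii), the choice $L=\log n$ corresponds to the one made in Ref. [4]. It gives vanishing error with $\log n+O(1)$ qubits and $\frac12\log n+O(\log\log n)$ bits, which matches the lower bound to leading order.

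***Protocol for a known spectrum.*** Let $P_k$ be the projector onto the symmetric subspace of $k$ qubits. This subspace has dimension $k+1$ and carries spin $k/2$. Put $\sigma=\rho/p$, so that $0\le\sigma\le I$, and put $t=(1-p)/p$. Define

$$S_k=P_k\,\sigma^{\otimes k}P_k,\qquad Z_k=\operatorname{Tr}S_k=1+t+\dots+t^k,\qquad \rho_k=S_k/Z_k .$$

Note that $Z_k$ is nondecreasing in $k$.

We label the angular momentum sectors of $n$ qubits by $\ell=0,\dots,\lfloor n/2\rfloor$. Sector $\ell$ has spin $k/2$, where $k=n-2\ell$. Up to a unitary independent of $\rho$, the Schur transform, one has the standard decomposition [9]

$$\rho^{\otimes n}=\bigoplus_\ell q_\ell\;\rho_{k}\otimes\frac{I_{m_\ell}}{m_\ell},\qquad q_\ell=m_\ell\,p^n\,t^\ell Z_k,\qquad m_\ell=\frac{k+1}{n+1}\binom{n+1}{\ell}, \tag{1}$$

with $0^0=1$. Angle brackets will denote averages, with $\ell$ distributed according to $q$.

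We need two facts, both proved in the Appendix. The first says that $k$ stays close to $nr$.

**Lemma 1.** *For every qubit state, $\langle (k-nr)^2\rangle\le4n(1-r)$.*

The second says that $k$ can be changed at little cost. For integers $0\le j\le k$, let

$$\mathcal C_{j\to k}(X)=\frac{j+1}{k+1}\,P_k(X\otimes I)P_k,\qquad \mathcal C_{k\to j}(Y)=\operatorname{Tr}_{k-j}Y$$

be Werner's cloning channel [10] and the partial trace over the last $k-j$ qubits. Both act between symmetric subspaces.

**Lemma 2.** *For every qubit state and all integers $j,k\ge0$, in either order,*

$$\tfrac12\left\|\mathcal C_{j\to k}(\rho_j)-\rho_k\right\|_1\le\delta(j,k):=\frac{|j-k|}{\max(j,k)+1}.$$

This replaces Lemma 1 of Ref. [4]. A bound linear in $|j-k|$, with a constant depending on the spectrum, is the qubit case of Theorem 2 of Ref. [6].

Both protocols have the following form. The labels $\ell$ are divided into bins. Each bin $\mathsf B$ is given an integer $k_{\mathsf B}\ge0$ and a probability distribution $w_{\mathsf B}$ on its elements.

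- *Encoder.* Apply the Schur transform, measure $\ell$, and trace out the multiplicity space. Record the bin $\mathsf B$ containing $\ell$ in the classical memory. Apply $\mathcal C_{k\to k_{\mathsf B}}$ and keep the result in the quantum memory.
- *Decoder.* Draw $\ell'$ from $w_{\mathsf B}$ and apply $\mathcal C_{k_{\mathsf B}\to k'}$, where $k'=n-2\ell'$. Attach the state $I_{m_{\ell'}}/m_{\ell'}$ and undo the Schur transform.

Let $q'$ be the distribution of $\ell'$. In the output state, replace $\mathcal C_{k\to k_{\mathsf B}}(\rho_k)$ by $\rho_{k_{\mathsf B}}$, and then $\mathcal C_{k_{\mathsf B}\to k'}(\rho_{k_{\mathsf B}})$ by $\rho_{k'}$. The result is the state (1) with $q'$ in place of $q$. The trace distance is convex and does not increase under channels, so Lemma 2 gives

$$\epsilon(\rho)\le\langle\delta(k,k_{\mathsf B})\rangle+\langle\delta(k',k_{\mathsf B})\rangle+\tfrac12\sum_\ell|q_\ell-q'_\ell| . \tag{2}$$

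When the spectrum is known, so is $q$. We then use a single bin, with $w_{\mathsf B}=q$ and $k_{\mathsf B}=\lfloor nr\rfloor$. The memory is purely quantum and has dimension $\lfloor nr\rfloor+1$. Since $q'=q$, Eq. (2) and Lemma 1 give

$$\epsilon(\rho)\le\frac{2\,\langle|k-k_{\mathsf B}|\rangle}{k_{\mathsf B}+1}\le\frac{2(2\sqrt n+1)}{nr}\le\frac{6}{r\sqrt n}.$$

***Optimality for a known spectrum.*** We use a continuous form of Nayak's counting bound [11]. The strategy of obtaining lower bounds on compression from the distinguishability of the input states appears in Refs. [5, 12, 13].

Take any protocol. Every state of the memory is bounded above by the identity, so for all $\rho$

$$\mathcal D\circ\mathcal E(\rho^{\otimes n})\le\Omega:=\mathcal D(I),\qquad \operatorname{Tr}\Omega=d. \tag{3}$$

Now measure each of $n$ qubits along an independent, uniformly random coordinate axis $\mathbf e_a$, $a\in\{1,2,3\}$. Assign the vector $\pm3\mathbf e_a$ to the outcome $\pm1$, and let $\mathbf y$ be the mean of the $n$ vectors. This defines a finite POVM $\{M_{\mathbf y}\}$. On $\rho^{\otimes n}$ the vectors are independent, with mean $\mathbf r$ and length 3. Hence the expectation of $|\mathbf y-\mathbf r|^2$ is at most $9/n$. Set

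$$h^2=\frac{18}{(1-\epsilon)n}.$$

By Markov's inequality, the event $|\mathbf y-\mathbf r|\le h$ has probability at least $(1+\epsilon)/2$. On the decoded state this probability is lower by at most $\epsilon(\rho)$, so Eq. (3) yields

$$\frac{1+\epsilon}2-\epsilon(\rho)\le\sum_{\mathbf y:\,|\mathbf y-\mathbf r|\le h}\operatorname{Tr}[M_{\mathbf y}\Omega].$$

Let $\nu$ be a distribution of Bloch vectors under which the average error is at most $\epsilon$. Averaging over $\nu$ and using $\sum_{\mathbf y}\operatorname{Tr}[M_{\mathbf y}\Omega]=d$, we obtain

$$\frac{1-\epsilon}2\le d\;\max_{\mathbf y}\,\nu\{\mathbf r:|\mathbf r-\mathbf y|\le h\}. \tag{4}$$

Take $\nu$ uniform on the sphere of radius $r$. If a ball of radius $h$ meets the sphere, the intersection lies within Euclidean distance $2h$ of a point of the sphere. Such a cap has area at most $\pi(2h)^2$, and hence measure at most $h^2/r^2$. Equation (4) gives $d\ge(1-\epsilon)^2r^2n/36$, which completes part (i).

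***Protocol for an unknown spectrum.*** The decoder no longer knows $q$, so we let it sample uniformly within each bin. This works if $q$ varies little across a bin. The following estimate, proved in the Appendix, shows that a bin near $\ell$ may have any width much smaller than $\sqrt\ell$.

**Lemma 3.** *For every qubit state, the differences $\Delta_\ell=q_\ell-q_{\ell-1}$ satisfy*

$$\sum_{\ell=1}^{\lfloor n/2\rfloor}\sqrt\ell\,|\Delta_\ell|\le11 .$$

Place two labels in the same bin when they have the same values of both

$$\lfloor L\sqrt\ell\rfloor\qquad\text{and}\qquad\lfloor L\ln(k+1)\rfloor .$$

Both quantities are monotone in $\ell$. The bins are therefore intervals, and a new bin starts only when one of the two changes. Their number is at most $1+L\sqrt{n/2}+L\ln(n+1)\le3L\sqrt n$.

For $\mathsf B=\{a,\dots,b\}$, take $w_{\mathsf B}$ uniform and $k_{\mathsf B}=n-2a$. A quantum memory of dimension $n+1$ then suffices. The label $\ell=0$ forms a bin by itself, so pure states are recovered exactly.

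It remains to bound the terms of Eq. (2). The inequality $1-x\le-\ln x$ gives $\delta(j,k)\le|\ln(j+1)-\ln(k+1)|$. Hence each of the first two terms is at most $1/L$.

For the last term, note that on the bin $\{a,\dots,b\}$ the value of $q'$ is the arithmetic mean of $q_a,\dots,q_b$. It therefore differs from each of them by at most $\sum_{a<\ell\le b}|\Delta_\ell|$. Bins with one element contribute nothing, and any other bin has at most $2(b-a)$ elements. Moreover, $\sqrt b<\sqrt a+1/L$ implies

$$b-a\le \frac{2\sqrt a}{L}+\frac1{L^2}\le\frac{3\sqrt\ell}{L}\qquad\text{for } a<\ell\le b .$$

Summing over the bins and applying Lemma 3, we find

$$\tfrac12\sum_\ell|q_\ell-q'_\ell|\le\frac3L\sum_{\ell=1}^{\lfloor n/2\rfloor}\sqrt\ell\,|\Delta_\ell|\le\frac{33}L .$$

Thus $\epsilon(\rho)\le35/L$ for every $\rho$.

***Optimality for an unknown spectrum.*** Apply Eq. (4) with $\nu$ uniform on the Bloch ball. A ball of radius $h$ has measure at most $h^3$, so

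$$d\ge\frac{1-\epsilon}{2h^3}\ge\frac{(1-\epsilon)^{5/2}\,n^{3/2}}{153}.$$

This completes the proof of Theorem 1. By dominated convergence, the requirement of $\frac32\log n-O(1)$ total memory also applies to protocols whose error vanishes only pointwise in $\rho$.

In particular, a protocol with $\frac12\log n$ bits needs $\log n$ qubits to leading order, and one with $\log n$ qubits needs $\frac12\log n$ bits. The appendix of Ref. [4] closes by saying that the number of qubits is itself minimal. That remark needs the restriction on the number of bits, because qubits can otherwise be traded for bits. This was shown in Ref. [5] for full-rank nondegenerate states, and Appendix D verifies it for all qubit states.

***Conclusion.*** The optimal compression of identically prepared qubits follows from operator ordering, second moments, and a comparison of volumes. The argument also gives somewhat more than Ref. [4]. The error for unknown spectrum is uniform over the whole Bloch ball, and the leading terms of the lower bounds hold for every fixed error below one. We do not recover the extensions to qudits [5, 6] or the sharp additive constant in the lower bound for known spectrum [6].

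---

## Appendix

### A. Proof of Lemma 1

This is the spin version of the second-moment argument used for spectrum estimation by O'Donnell and Wright [14].

Let $\mathbf J$ be the total spin, with the $z$ axis along $\mathbf r$. On sector $\ell$ we have $4\mathbf J^2=k(k+2)$ and $2J_z\le k$. In the expectation of $4\mathbf J^2$ on $\rho^{\otimes n}$, each qubit contributes $3$ and each ordered pair of distinct qubits contributes $r^2$. The expectation of $2J_z$ is $nr$. Therefore

$$\langle k(k+2)\rangle=3n+n(n-1)r^2,\qquad\langle k\rangle\ge nr ,$$

and

$$\langle(k-nr)^2\rangle=\langle k(k+2)\rangle-2(1+nr)\langle k\rangle+n^2r^2\le n(1-r)(3+r)\le4n(1-r).\qquad\blacksquare$$

### B. Proof of Lemma 2

The cloner inserts the identity where the ideal output has further factors of the unknown state, as observed in Sec. 3.2.1 of Ref. [6]. With the normalization $\sigma\le I$, this observation becomes an operator inequality.

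Let $j\le k$ and $c=(j+1)/(k+1)$. Since $P_k(P_j\otimes I)=P_k$,

$$P_k(S_j\otimes I)P_k\ \ge\ P_k\big(S_j\otimes\sigma^{\otimes(k-j)}\big)P_k=S_k .$$

For the other direction, Schur's lemma gives $\operatorname{Tr}_{k-j}P_k=P_j/c$. (This is also why the cloner preserves the trace.) Put $R=(\sqrt\sigma)^{\otimes j}$. Since $S_k=(\sqrt\sigma)^{\otimes k}P_k(\sqrt\sigma)^{\otimes k}$,

$$\operatorname{Tr}_{k-j}S_k=R\,\operatorname{Tr}_{k-j}\!\big[(I\otimes\sigma^{\otimes(k-j)})P_k\big]\,R\ \le\ R\,\operatorname{Tr}_{k-j}[P_k]\,R=S_j/c .$$

Here we used that $\operatorname{Tr}_{k-j}[(I\otimes A)P_k]\ge0$ for $A=I-\sigma^{\otimes(k-j)}\ge0$. Because $Z_j\le Z_k$, the two inequalities imply

$$\mathcal C_{j\to k}(\rho_j)\ge c\,\rho_k,\qquad \rho_j\ge c\;\mathcal C_{k\to j}(\rho_k).$$

If two states satisfy $\alpha\ge c\beta$, then $\alpha=c\beta+(1-c)\gamma$ for some state $\gamma$. Their trace distance is then at most $1-c=\delta(j,k)$. $\blacksquare$

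### C. Proof of Lemma 3

If $p=1$, then $q_0=1$ and the sum is at most 1. Otherwise put $\mu=(n+2)(1-p)>0$. Since $(k+1)Z_k$ increases with $k$, Eq. (1) gives, for $1\le\ell\le n/2$,

$$\frac{q_{\ell-1}}{q_\ell}\ge\frac{\ell}{(n+2-\ell)\,t}=1-\frac{\mu-\ell}{(n+2-\ell)(1-p)} .$$

The last denominator is at least $\mu/2$. Hence $\Delta_\ell>0$ is possible only for $\ell<\mu$, and in that case $\sqrt\ell\,\Delta_\ell\le2q_\ell(\mu-\ell)/\sqrt\mu$.

We have $\mu-\ell=\frac12(k-nr)+2(1-p)$, so Lemma 1 gives

$$\langle|\mu-\ell|\rangle\le\sqrt{2n(1-p)}+2(1-p)\le(\sqrt2+1)\sqrt\mu .$$

The second step uses $2(1-p)\le\min(1,\mu)$. It follows that

$$\sum_{\ell:\,\Delta_\ell>0}\sqrt\ell\,\Delta_\ell\le2(\sqrt2+1)<5 .$$

Summation by parts gives

$$-\sum_{\ell=1}^{\lfloor n/2\rfloor}\sqrt\ell\,\Delta_\ell\le\sum_{\ell=0}^{\lfloor n/2\rfloor}\big(\sqrt{\ell+1}-\sqrt\ell\,\big)\,q_\ell\le1 .$$

Since $|x|=2\max(x,0)-x$, the sum in the lemma is at most $2\cdot5+1=11$. $\blacksquare$

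### D. Trading qubits for bits

This section is not used in the proof of Theorem 1. It shows why optimality must refer to the total memory.

Fix an integer $m\ge1$. We show that, for known $k\le n$, the state $\rho_k$ can be stored with error at most $2m^{-1/4}$ using a quantum memory of dimension $m$ and $O(nm^2)$ classical values. If $k<m$ the state already fits, so assume $k\ge m$.

For a pure qubit state $\psi$, let $Q_\psi$ project onto the $m$-dimensional space of symmetric states with fewer than $m$ qubits orthogonal to $\psi$. By Schur's lemma, the Kraus operators $\sqrt{(k+1)/m}\,Q_\psi$, with the uniform measure on $\psi$, define a measurement. Since $P_k\propto\int\phi^{\otimes k}\,d\phi$, the state $\rho_k$ is a mixture of pure states $\phi^{\otimes k}$. It therefore suffices to consider these inputs.

The variable $x=1-|\langle\phi|\psi\rangle|^2$ is uniform on $[0,1]$. Also, $\operatorname{Tr}[Q_\psi\phi^{\otimes k}]=\Pr(X>x)$, where $X$ is the $m$-th smallest of $k$ independent uniform variables on $[0,1]$. This $X$ has mean $m/(k+1)$ and variance at most $m/(k+1)^2$. Let $X'$ be an independent copy. The post-measurement state, averaged over outcomes, has overlap with $\phi^{\otimes k}$ equal to

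$$\frac{k+1}m\int_0^1\Pr(X>x)^2\,dx=\frac{k+1}m\Big(\mathbb EX-\tfrac12\mathbb E|X-X'|\Big)\ge1-\frac1{\sqrt{2m}} .$$

Its trace distance from the input is thus at most $(2m)^{-1/4}$.

Next choose $O(km^2)$ points on the Bloch sphere so that every $\psi$ is within angle $1/(m\sqrt k)$ of one of them, say $\hat\psi$. Apply the shortest rotation taking $\psi$ to $\hat\psi$. On the range of $Q_\psi$, both spin ladder operators along $\psi$ have norm at most $\sqrt{km}$, and hence so does the generator of this rotation. The rotation therefore adds an error of at most $m^{-1/2}$. Finally, store $\hat\psi$ classically and the range of $Q_{\hat\psi}$ in the quantum memory.

Inserting this step into the protocol of Theorem 1(ii) gives error at most $35/L+2m^{-1/4}$, with $\log m$ qubits and $\frac32\log n+\log(Lm^2)+O(1)$ bits. The number of qubits can thus grow arbitrarily slowly while the error vanishes and the total memory stays at $\frac32\log n$ to leading order.
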